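# LATTICE POINTS AND LEVEL SETS BEYOND THE QUADRIC BARRIER: CURVED BOUNDARIES OF FINITE CONTACT ORDER IN DIMENSION $d\ge7$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A level set observed on a regular grid can be located only as accurately as the grid points track its volume. For the ball, arithmetic sets a limit: the number of integer points in a dilate by $R$ can differ from the volume by order $R^{d-2}$. This is also the bound conjectured for smooth convex bodies of positive curvature when $d\ge5$. We show that for $d\ge7$ this barrier comes from quadrics alone. If a smooth convex body has positive curvature and no quadric touches its boundary to order greater than $k$, its lattice point remainder is $O(R^{d-2-1/(1000k)})$. In particular, every real-analytic body of positive curvature other than an ellipsoid has a power saving over $R^{d-2}$. The dependence on $k$ is optimal up to an absolute constant, and contact of infinite order rules out a power saving for some linear image of the body.

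We then consider level sets bounded by curved graphs that satisfy the contact condition uniformly. When $d\ge 7$ and the field jumps at the boundary, empirical risk minimization on $n$ grid points has error $O(n^{-(2+1/(1000k))/d})$. No estimator improves on $n^{-2/d}$ once paraboloids are admitted.

## 1. INTRODUCTION

Willett and Nowak [1] estimate a level set $S=\{f\ge\gamma\}$ directly from noisy samples, and measure the error by the symmetric difference weighted by $|f-\gamma|$. Their theory uses random sample locations, while their experiment uses a grid. They leave deterministic locations for later work. For smooth boundaries the distinction is decisive, because a boundary can move unobserved until it crosses a grid point.

On a grid with spacing $1/N$ and $n=N^d$ points, a coordinate hyperplane can move by $1/N$. Curvature helps, but a sphere or a paraboloid can still move by order $N^{-2}=n^{-2/d}$, since an integral quadratic polynomial takes only integer values. The same gaps force the lattice point remainder of a ball of radius $R$ to reach order $R^{d-2}$. We call this the quadric barrier.

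For $d\ge7$, we prove that a smooth, positively curved convex boundary passes the barrier by a power whenever its order of contact with quadrics is finite (Theorem 1). Under a uniform version of this condition we compare the error of a set on the grid with its true error (Theorem 2), and deduce a rate of estimation (Theorem 3). Theorem 4 gives converses.

The proof cuts the relevant exponential sums into boxes on which the phase is quadratic. Each box is controlled by the height of a lattice in $\mathbb R^{2d}$. An error as large as $R^{d-2}$ requires one $d$-dimensional subspace to stay unusually short over many scales. This forces the second fundamental form to be nearly proportional to the restriction of a fixed quadratic form, and finite contact order makes such points rare.

### 1.1. Relationship to previous work

Rates for smooth boundaries under random sampling, and the limit $n^{-1/d}$ on a grid, are given in [2, 3]. Hall and Raimondo [4] obtained sub-pixel accuracy for planar curves by local linear methods.

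For smooth convex bodies of positive curvature, Hlawka [5] bounded the remainder by $O(R^{d-2+2/(d+1)})$. Müller [6] and Guo [7] reduced the excess over $d-2$. For $d\ge4$, Guo's value is $(d^2+3d+8)/(d^3+d^2+5d+4)$, the best published one we know. The conjectured bound for $d\ge5$ is $O(R^{d-2})$; see [7]. Bentkus and Götze [8] proved it for ellipsoids with $d\ge9$, and Götze [9] for $d\ge5$. They also obtained $o(R^{d-2})$ for irrational ellipsoids, which settled the Davenport–Lewis conjecture on gaps between values of quadratic forms. Theorem 1 goes below the conjectured bound by a power, with no Diophantine hypothesis.

Several of our tools are borrowed. Localizing a sum until its phase is a low-degree polynomial is the first step of the Bombieri–Iwaniec–Mozzochi method [10]. Bounding theta sums by lattice heights follows [9, 11]. The system of inequalities between heights, and its solution by concave weights, come from Eskin, Margulis and Mozes [12] and Götze and Margulis [11]. Lemma 1 adapts the classical proof that totally umbilical hypersurfaces are spheres or planes. The main additional step is Lemma 2, which averages over both the frequency and the normal direction and turns finite contact order into a power gain.

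### 1.2. Notation

Throughout, $d\ge7$ and $k\ge4$ are integers, and
$$m=d-1,\qquad \kappa=\frac{d-6}2,\qquad \nu_0=\min(1,\kappa),\qquad \sigma=\frac1{128k},\qquad \delta=\frac1{1000k}.$$
We write $e(s)=e^{2\pi is}$, $M[v]=v^TMv$, and $x=(x',x_d)$ for $x\in\mathbb R^d$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $k$ and the body or class under study. The parameter $N$ is large.

A weight is *admissible* if its support and its derivatives of order at most $d+1$ are bounded by such constants. Fix a smooth radial $\vartheta\ge0$ with integral one, supported in the unit ball of $\mathbb R^m$, and put $\vartheta_L=L^{-m}\vartheta(\cdot/L)$. Fix also a Schwartz function $\omega\ge0$ on $\mathbb R$ with integral one, positive on $[-1,1]$, whose Fourier transform has compact support.

## 2. ERROR METRICS AND CONTACT WITH QUADRICS

Call a convex body $\mathcal B\subset\mathbb R^d$ *curved* if its boundary is $C^\infty$ with everywhere positive Gaussian curvature. Its lattice point remainder is
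$$D_{\mathcal B}(R)=\sup_{b\in\mathbb R^d}\Big|\#\big(\mathbb Z^d\cap(R\mathcal B+b)\big)-R^d\operatorname{vol}\mathcal B\Big|.$$

The *contact order* of $\mathcal B$ is the supremum of the order of vanishing of $P|_{\partial\mathcal B}$, over all boundary points and all nonzero real polynomials $P$ of degree at most two. It is an affine invariant. It is at least four, as the squared equation of a tangent plane shows. If it is infinite, then by compactness one $P$ vanishes to infinite order at one point.

We also need a uniform version for graphs. Let $\Omega\subset\mathbb R^m$ be a closed cube. The class $\mathcal F(k,A)$ consists of the $C^{k+d}$ functions $F$, defined on the concentric cube of three times the side, that satisfy the following conditions at every point.

**(F1)** All derivatives of $F$ of order at most $k+d$ are bounded by $A$, and $\|(\nabla^2F)^{-1}\|\le A$.

**(F2)** For every polynomial $P$ of degree at most two with unit coefficient vector, some derivative of $y\mapsto P(y,F(y))$ of order at most $k$ has modulus at least $1/A$.

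For $\Omega=[0,1]^m$, let $S_F=\{x\in[0,1]^d:x_d\le F(x')\}$, and let $x_1,\dots,x_n$ be the points of $\{1/N,2/N,\dots,1\}^d$. Suppose that $\{f\ge\gamma\}=S_F$. The excess risk of [1], up to normalization, and its version on the grid are
$$\mathcal E(G)=\int_{S_F\triangle S_G}|f-\gamma|\,dx,\qquad \mathcal E_n(G)=\frac1n\sum_{x_i\in S_F\triangle S_G}|f(x_i)-\gamma|.$$
The data control $\mathcal E_n$, and the difficulty is to pass from it to $\mathcal E$.

## 3. LEVEL SET ESTIMATION PROCEDURE

We observe independent $Y_i\in[C_\ell,C_u]$ with means $f(x_i)$. Let $\mathcal F_0$ be the set of $F\in\mathcal F(k,A)$ with values in $[1/4,3/4]$ on $[0,1]^m$. We assume that $\{f\ge\gamma\}=S_F$ for some $F\in\mathcal F_0$, and that
$$c_1|x_d-F(x')|^\nu\le|f(x)-\gamma|\le c_2|x_d-F(x')|^\nu,\qquad 0\le\nu\le\nu_0. \tag{1}$$
Here $0<c_1<c_2$ and $\gamma\pm c_2\in[C_\ell,C_u]$. The case $\nu=0$ is an edge. The case $\nu=1$, allowed for $d\ge8$, is a field that crosses the level with nonzero slope.

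Put $r_*=N^{-2-\delta}$. Let $\mathcal N\subset\mathcal F_0$ be a minimal $r_*$-net in the uniform norm on $[0,1]^m$. The entropy bound for smooth functions [13] gives $\log|\mathcal N|\lesssim r_*^{-m/(k+d)}$. Using the empirical risk of [1], define
$$\widehat F=\arg\min_{G\in\mathcal N}\widehat{\mathcal R}_n(G),\qquad \widehat{\mathcal R}_n(G)=\frac1n\sum_{i=1}^n(\gamma-Y_i)\,\mathbb I_{\{x_i\in S_G\}}. \tag{2}$$
This estimator does not depend on $\nu$.

## 4. PERFORMANCE ANALYSIS

The main result is the following.

**Theorem 1.** *Let $d\ge7$, and let $\mathcal B\subset\mathbb R^d$ be a curved convex body of contact order at most $k<\infty$. Then*
$$D_{\mathcal B}(R)=O\big(R^{\,d-2-1/(1000k)}\big).$$
*The contact order is finite if $\partial\mathcal B$ is real-analytic and $\mathcal B$ is not an ellipsoid. It is at most $2p$ if, in addition, $\partial\mathcal B$ lies in the zero set of a polynomial of degree $p$ whose gradient does not vanish on $\partial\mathcal B$.*

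Comparing the counts at $R$ and $R+CR^{-1-\delta}$ gives an analogue of the Davenport–Lewis statement. For $d\ge7$, take any non-Euclidean norm whose unit ball is curved and analytic. Then the gaps between consecutive values of its square on $\mathbb Z^d$, near $T$, are $O(T^{-\delta/2})$.

The last two assertions of the theorem are quick. A quadratic $P$ vanishing to infinite order on an analytic boundary vanishes on all of it, so the body is an ellipsoid. In the algebraic case, choose a normal plane section through the given point along which $P$ is not identically zero. By Bézout's theorem, $P$ vanishes along it to order at most $2p$.

The remainder bound takes four lemmas. Their constants are uniform over $F\in\mathcal F(k,A)$. By (F1), $\Omega$ is covered by $O(1)$ pieces on which $\alpha=\nabla F(y)$ is a coordinate, with bounded derivatives in both directions. On one piece, write $Q(\alpha)=\nabla^2F(y)$ and
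$$X(\xi)=\begin{pmatrix}\tau Q(\alpha)&\alpha\\ \alpha^T&0\end{pmatrix},\qquad \xi=(\tau,\alpha).$$
Integrals over $(\tau,y)\in[1/4,4]\times\Omega$ then reduce to integrals over $O(1)$ cubes $I$ in the variable $\xi$. Each cube has side $\asymp1$ and at most one, and $1/4\le\tau\le5$ on it.

### 4.1. Umbilic points are rare

For a bilinear form $M$ on $\mathbb R^d$, not necessarily symmetric, let $M_\alpha$ be the $m\times m$ matrix with entries $M((e_i,\alpha_i),(e_j,\alpha_j))$. This is the restriction of $M$ to the tangent plane with slope $\alpha$.

**Lemma 1.** *Let $\|M\|=1$ and $\varepsilon>0$. In any cube of side $\rho$ in the range of $\alpha$, the set where $\operatorname{dist}(M_\alpha,\mathbb RQ(\alpha))\le\varepsilon$ has measure $\lesssim\varepsilon^{1/k}\rho^{m-1}$.*

*Proof.* Let $\Delta=M_\alpha-\mu Q$ be the component of $M_\alpha$ orthogonal to $Q$. We claim that at each point some derivative of $\Delta$ of order at most $k-2$ has size $\gtrsim1$.

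These derivatives depend only on $M$ and the $k$-jet of $F$, and the jets allowed by (F1) and (F2) form a compact set. It therefore suffices to exclude $\Delta=O(|y-y_0|^{k-1})$ when $F$ is a polynomial with such a jet at $y_0$. Assume this estimate, and abbreviate $O(|y-y_0|^j)$ to $O_j$.

The antisymmetric part of $M_\alpha$ is affine in $\alpha$ and is $O_2$. It vanishes identically, so $M$ is symmetric. Put $r(y)=(y,F(y))$ and $\Phi=\mu+M(e_d,r)$, and denote derivatives by subscripts. Then
$$M(r_i,r_j)=\mu F_{ij}+O_{k-1}.$$
Differentiate in $y_l$, use $r_{il}=F_{il}e_d$, and antisymmetrize in $j$ and $l$. The result is
$$F_{il}\Phi_j-F_{ij}\Phi_l=O_{k-2}.$$
Since the Hessian is invertible and $m\ge2$, we get $\nabla\Phi=O_{k-2}$. Thus $\Phi=c_0+O_{k-1}$ for a constant $c_0$, and
$$\partial_i\partial_j\big(\tfrac12M[r]-c_0F\big)=(\Phi-c_0)F_{ij}+O_{k-1}=O_{k-1}.$$
Subtracting an affine function of $y$ gives a nonzero quadratic polynomial that is $O_{k+1}$ on the graph. This contradicts (F2) and proves the claim.

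The range of $\alpha$ is thus covered by $O(1)$ balls, on each of which some entry of $\Delta$ has a directional derivative of order $i\le k-2$ and size $\gtrsim1$. If $i=0$, the ball misses our set for small $\varepsilon$. Otherwise we use the standard fact that $|g^{(i)}|\ge1$ on an interval implies $|\{|g|\le\varepsilon\}|\le C_i\varepsilon^{1/i}$ [14]. Integrating over the parallel lines that meet the cube proves the lemma. ∎

### 4.2. A single subspace

On $\mathbb R^{2d}=\{(p,q)\}$, with basis $p_1,\dots,p_d,q_1,\dots,q_d$, define
$$a_\lambda(p,q)=(p/\lambda,\lambda q),\qquad u(X)(p,q)=(p,q+Xp).$$
Then $a_\lambda u(X)=u(\lambda^2X)a_\lambda$. These maps also act on exterior powers. Put $\kappa_j=\frac12(\min(j,2d-j)-6)_+$, so that $\kappa_d=\kappa$.

**Lemma 2.** *Let $I'\subset I$ be a cube with lower corner $\xi'$ and side $\rho$ times that of $I$. Put $\widetilde X(\xi)=(X(\xi)-X(\xi'))/\rho$. For $0<j<2d$, a unit vector $v\in\bigwedge^j\mathbb R^{2d}$, and $\lambda\ge1$,*
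$$\frac1{|I'|}\int_{I'}\|a_\lambda u(\widetilde X(\xi))v\|^{-1/2}\,d\xi\lesssim\lambda^{\kappa_j}. \tag{3}$$
*For $j=d$, the left side is also $\lesssim\rho^{-1/2}\lambda^{\kappa-1/(4k)}$.*

*Proof.* Write $\xi'=(\tau',\alpha')$ and $\xi=\xi'+\rho(\theta,\eta)$. Then
$$\widetilde X=\begin{pmatrix}\theta Q+V&\eta\\ \eta^T&0\end{pmatrix},\qquad Q=Q(\alpha),\qquad V=\tau'\,\frac{Q(\alpha)-Q(\alpha')}\rho.$$
The matrices $Q$, $Q^{-1}$ and $V$ are bounded and do not depend on $\theta$. Our maps are symplectic, so their actions on $\bigwedge^j$ and $\bigwedge^{2d-j}$ are isometrically equivalent. We may therefore assume $j\le d$.

*Step 1: averaging in $\theta$.* Let $E^i$ be the $i$th exterior power of the span of $p_1,\dots,p_m,q_1,\dots,q_m$. For $z\in E^i$ and $s\in\{2/5,1/2\}$, we claim that
$$\int_0^1\|a_\lambda u(\theta Q+V)z\|^{-s}\,d\theta\lesssim\lambda^{(is-2)_+}\|z\|^{-s}. \tag{4}$$
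Absorbing $u(V)$ into $z$ and conjugating by $(p,q)\mapsto(p,Qq)$ reduces this to $V=0$ and $Q=\mathrm{Id}$.

The space $E^i$ splits into irreducible representations of $SL_2(\mathbb R)$ with highest weights $l\le i$. Keep the largest component of $z$. It can be realized as a polynomial $P(T)$ of degree at most $l$, which $a_\lambda u(\theta\,\mathrm{Id})$ sends to $\lambda^lP(\theta+T/\lambda^2)$.

Factor $P$ over $\mathbb C$. In bounded degree, norms of polynomials are multiplicative up to constants. If $\zeta$ is a root and $\zeta^*$ is its nearest point in $[0,1]$, then
$$\frac{\lambda^{-2}+|\theta-\zeta|}{1+|\zeta|}\gtrsim\lambda^{-2}+|\theta-\zeta^*|.$$
Hölder's inequality now bounds the integral in (4) by a constant times
$$\|z\|^{-s}\lambda^{-ls}\int_0^1(\lambda^{-2}+\theta)^{-ls}\,d\theta\lesssim\|z\|^{-s}\lambda^{(ls-2)_+}.$$

*Step 2: averaging in $\eta$.* Decompose
$$v=v_0+p_d\wedge v_-+q_d\wedge v_++p_d\wedge q_d\wedge v_2,$$
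where $v_0\in E^j$, $v_\pm\in E^{j-1}$ and $v_2\in E^{j-2}$. Let $\iota_i$ be contraction with the coordinate dual to $p_i$. Put $\iota_\eta=\sum_{i\le m}\eta_i\iota_i$ and $q_\eta=\sum_{i\le m}\eta_iq_i$. The off-diagonal part of $\widetilde X$ sends $p_i$ to $p_i+\eta_iq_d$ and $p_d$ to $p_d+q_\eta$. It changes the components of $v$ to
$$v_0(\eta)=v_0+q_\eta\wedge v_-,\qquad v_2(\eta)=v_2+\iota_\eta v_-,\qquad v_+(\eta)=v_++\iota_\eta v_0-q_\eta\wedge v_2(\eta). \tag{5}$$
The components $w_0,w_2,w_+$ of $w=u(\widetilde X)v$ are obtained by applying $u(\theta Q+V)$ to these.

Suppose $j\ge2$. Apply (4) to $v_2(\eta)$ and to $v_+(\eta)$, noting that $a_\lambda$ multiplies $q_d$ by $\lambda$. This gives
$$\int\|a_\lambda w\|^{-s}d\theta\lesssim\lambda^{((j-2)s-2)_+}|G(\eta)|^{-s} \tag{6}$$
for any coordinate $G$ of the affine map $\eta\mapsto(v_++\iota_\eta v_0,\ v_2+\iota_\eta v_-)$. Indeed, (5) shows that $|G(\eta)|\lesssim\|v_+(\eta)\|+\|v_2(\eta)\|$.

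Let $c_*$ be a small constant. Suppose that all coefficients of this affine map are below $c_*$ in modulus. Then $v$ is within $O(c_*)$ of a combination of monomials containing none of $p_1,\dots,p_m$. Such monomials lie in the span $\mathcal P$ of the monomials with at least as many $q$'s as $p$'s. The bounded maps $u(\pm\widetilde X)$ preserve $\mathcal P$, so the component of $w$ in $\mathcal P$ has norm $\gtrsim1$. Since $a_\lambda$ does not shrink that component, $\|a_\lambda w\|\gtrsim1$, and both assertions of the lemma hold.

Otherwise, choose $G$ with a coefficient of modulus at least $c_*$. Then $|\{\eta:|G|\le\varepsilon\}|\lesssim\varepsilon$, and integrating (6) with $s=1/2$ gives (3). For $j=1$, use $v_+(\eta)$ and $v_0(\eta)$ instead. They are affine, and their coefficients include all those of $v$.

*Step 3: the gain for $j=d$.* Keep the function $G$ just chosen. Call $\eta$ *bad* if, for some $\theta$, the part of $w$ with at least two $q$'s has norm at most $1/\lambda$.

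If $\eta$ is not bad, then $\|a_\lambda w\|\ge\lambda^{3-d}$ for all $\theta$. By (6) with $s=2/5$, these $\eta$ contribute
$$\lesssim\lambda^{(d-3)/10}\lambda^{2(d-7)/5}=\lambda^{\kappa-1/10}.$$
By (6) with $s=1/2$, a bad set of measure $\beta$ contributes $\lesssim\lambda^\kappa\beta^{1/2}$. It remains to show that $\beta\lesssim\rho^{-1}\lambda^{-1/(2k)}$.

Put $\mathbf p=p_1\wedge\dots\wedge p_m$ and $\mathbf p_i=\iota_i\mathbf p$. With dots denoting terms that contain more $q$'s, write
$$v_+=c\,\mathbf p+\sum C_{il}\,q_l\wedge\mathbf p_i+\cdots,\qquad v_0=\sum b_l\,q_l\wedge\mathbf p+\cdots,$$
$$v_2=\sum b'_i\,\mathbf p_i+\cdots,\qquad v_-=c'\mathbf p+\cdots.$$
By (5), the coefficient of $q_l\wedge\mathbf p_i$ in $w_+$ is
$$c(\theta Q+V)_{il}+C_{il}-\eta_ib_l-b'_i\eta_l-c'\eta_i\eta_l.$$
These coefficients form the matrix
$$c(\theta Q+V)+M_\eta=\frac{c\tau}\rho\,Q(\alpha)+M'_\alpha,\qquad M=\begin{pmatrix}C&-b'\\-b^T&-c'\end{pmatrix}. \tag{7}$$
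Here $M'$ is obtained from $M$ by the substitution $x\mapsto(x',(x_d-\alpha'\cdot x')/\rho)$, followed by subtracting $c\tau'Q(\alpha')/\rho$ from the upper left block. The inverse substitution is bounded, so $\|M\|\lesssim\|M'\|+|c|/\rho$.

Each monomial $q_d\wedge q_l\wedge\mathbf p_i$ has two $q$'s. Hence at a bad $\eta$, with its associated $\theta$, the matrix (7) has norm at most $1/\lambda$. If $\|M'\|\ge\lambda^{-1/2}$, Lemma 1 applied to $M'/\|M'\|$ gives the required bound on $\beta$.

Suppose instead that $\|M'\|<\lambda^{-1/2}$ and that a bad $\eta$ exists. Since $\tau\ge1/4$, (7) gives $|c|/\rho\lesssim\lambda^{-1/2}$, and therefore $\|M\|\lesssim\lambda^{-1/2}$. The only coefficients of $w_+$ and $w_2$ not controlled by badness are $c$ and $b'_i+c'\eta_i$, and these are now also $O(\lambda^{-1/2})$. Thus $|G(\eta)|\lesssim\lambda^{-1/2}$ at every bad $\eta$, and $\beta\lesssim\lambda^{-1/2}$. ∎

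### 4.3. Heights of lattices

For a lattice $\Lambda\subset\mathbb R^{2d}$ of covolume one, let $\mathrm{ht}_j(\Lambda)$ be the reciprocal of the least covolume of a sublattice of rank $j$. Set $\mathrm{ht}_0=\mathrm{ht}_{2d}=1$ and $\mathrm{ht}=\max_j\mathrm{ht}_j$. We use two standard facts from the geometry of numbers; see [11, 12]. First,
$$\sum_{v\in\Lambda}e^{-\pi|v|^2/2}\asymp\#\{v\in\Lambda:|v|\le1\}\asymp\mathrm{ht}(\Lambda). \tag{8}$$
Second, for subspaces $U,U'$ spanned by lattice vectors, the covolumes $|U|$ of $U\cap\Lambda$ satisfy
$$|U\cap U'|\,|U+U'|\le|U|\,|U'|. \tag{9}$$

**Lemma 3.** *Let $\ell,\lambda\ge1$, and suppose that $\mathrm{ht}(a_\ell u(X(\xi))\Lambda)\le\Theta$ on $I$. Then*
$$\int_I\mathrm{ht}\big(a_{\lambda\ell}u(X(\xi))\Lambda\big)^{1/2}d\xi\lesssim\Theta^{1/2}\ell^{1/32}\lambda^{\kappa-\sigma}.$$

*Proof.* We may take $\ell$ and $\lambda$ to be powers of two. Let $\xi$ be uniform on $I$. For each $s\ge0$, divide $I$ into cubes of relative side $(2^s\ell)^{-2}$, and let $\xi_s$ be the lower corner of the cube containing $\xi$. Define
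$$\Lambda_s=a_{2^s\ell}u(X(\xi_s))\Lambda,\qquad b_j(s)=\mathbb E\,\mathrm{ht}_j(\Lambda_s)^{1/2}.$$
Replacing $\xi_s$ by $\xi$, or $s$ by $s-1$, changes all covolumes by bounded factors.

Fix $0<j<2d$, and identify the rational subspaces of each $\Lambda_s$ with those of $\Lambda$. Let $U_s$ attain $\mathrm{ht}_j(\Lambda_s)$, and choose it as a function of $\xi_s$. If $U_s\ne U_{s-1}$, these two subspaces have comparable covolumes in $\Lambda_s$. By (9), in that case
$$\mathrm{ht}_j(\Lambda_s)^2\lesssim\max_{1\le i\le\min(j,2d-j)}\mathrm{ht}_{j-i}(\Lambda_s)\,\mathrm{ht}_{j+i}(\Lambda_s).$$

To bound $b_j(r)$, split according to the last $s\le r$ at which the minimizer changed, with $s=0$ if it never did. Then $U_r=U_s$. Drop the requirement that no later change occurs, condition on $\xi_s$, and apply Lemma 2 to $U_s$. With the Cauchy–Schwarz inequality, this gives
$$b_j(r)\lesssim\sum_{s=0}^r2^{\kappa_j(r-s)}e_j(s), \tag{10}$$
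where $e_j(0)=\Theta^{1/2}$ and $e_j(s)=\sum_{i\ge1}\sqrt{b_{j-i}(s)b_{j+i}(s)}$ for $s\ge1$. For $j=d$, the second part of Lemma 2 lets us multiply the $s$th term by
$$\min\big(1,\ 2^s\ell\,2^{-(r-s)/(4k)}\big). \tag{11}$$

Put $g_j=\kappa x(3-x)/2$, where $x=\min(j,2d-j)/d$. This sequence is strictly concave. It satisfies $g_0=g_{2d}=0$, $g_d=\kappa$ and $g_j\ge\kappa x\ge\kappa_j$. For $j\ne d$,
$$g_j\le\kappa-\frac\kappa{2d}\le\kappa-\frac1{28}.$$

Let $B(r)=\max_{j,\,s\le r}2^{-g_js}b_j(s)$. By strict concavity, $e_j(s)\lesssim2^{(g_j-c)s}B(s)$ for $s\ge1$ and some $c>0$. Also $B(s)\lesssim B(s-1)$. Hence (10) implies
$$B(r)\le C\Theta^{1/2}+C\sum_{s<r}2^{-cs}B(s).$$
The discrete Gronwall inequality gives $B(r)\lesssim\Theta^{1/2}$, which settles every $j\ne d$.

It also gives $e_d(s)\lesssim\Theta^{1/2}2^{(\kappa-1/28)s}$. Insert (11) into (10), and use $\min(1,z)\le z^{1/32}$ and $k\ge4$:
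$$b_d(r)\lesssim\Theta^{1/2}\ell^{1/32}\,2^{(\kappa-\sigma)r}\sum_{s\ge0}2^{-s/28+17s/512}.$$
The series converges. ∎

### 4.4. Exponential sums

Put $\phi(x)=NF(x/N)$ and $H_*=N^{1+\delta}$. For $0<H\lesssim H_*$, let $t=H/N$ and $L\asymp(N/t)^{1/3}$. For $z=Ny$, let $\phi_z$ be the quadratic Taylor polynomial of $\phi$ at $z$. Define
$$T_H(y)=\sup_W\ L^{-m}\Bigg|\sum_{x\in\mathbb Z^m}\ \sum_{h\in\mathbb Z\setminus\{0\}}W\Big(\frac{x-z}L,\frac hH\Big)e\big(h\phi_z(x)\big)\Bigg|,$$
where $W$ ranges over admissible weights with any fixed bounds. Since $HL^3\asymp N^2$, the factor $e(h(\phi-\phi_z))$ can be absorbed into $W$. So $T_H$ also controls the sums with $\phi$ in place of $\phi_z$, provided that they stay in the domain of $\phi$.

**Lemma 4.** $\displaystyle\int_\Omega T_H(y)\,dy\lesssim N^{-\delta/2}(H/H_*)^{1+\nu_0}.$

*Proof.* An admissible weight equals $e^{-\pi|v|^2}$ times a Fourier integral whose density has a fixed integrable majorant. It thus suffices to treat Gaussian weights, uniformly in an added linear phase.

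*Low frequencies.* Fix $h\ne0$ and put $w=L^{-2}+|h|/N$. By Poisson summation, the Gaussian sum over $x$, with added linear phase $b$, is
$$\lesssim w^{-m/2}\sum_{j\in\mathbb Z^m}\exp\big(-c|h\alpha+b-j|^2/(Lw)^2\big).$$
The last sum is periodic in $\alpha$, with mean $O((Lw)^m)$. So this frequency contributes $O(w^{m/2})$ to $\int T_H$.

If $H<N^{1/2}$, then $L^{-2}\lesssim1/N$, and all frequencies together contribute
$$\lesssim Ht^{m/2}\lesssim t^{1+\kappa}N^{-1/4}. \tag{12}$$
Now let $H\ge N^{1/2}$, so that $L\lesssim N^{1/2}$ and $1/L\lesssim\min(t,1)$. The frequencies $|h|\lesssim N/L$ contribute
$$\lesssim(N/L)L^{-m/2}\asymp tL^{-\kappa-1/2}\lesssim t\min(t,1)^\kappa L^{-1/2}. \tag{13}$$

*Quadratic sums.* Let $D$ be a positive diagonal $d\times d$ matrix, and let $X_1$ be symmetric. For admissible $W$ and any $j_0,b\in\mathbb R^d$,
$$\Bigg|\sum_{j\in\mathbb Z^d}W\big(D^{-1}(j-j_0)\big)\,e\big(\tfrac12X_1[j]+b\cdot j\big)\Bigg|^2\lesssim\det D\cdot\mathrm{ht}(\Lambda_1), \tag{14}$$
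where
$$\Lambda_1=\{(D^{-1}v,\ D(X_1v+v')):v,v'\in\mathbb Z^d\}.$$
To prove this for a Gaussian weight, expand the square with indices $j$ and $j+v$, and apply Poisson summation in $j$. The result is at most $\det D\sum_{w\in\Lambda_1}e^{-\pi|w|^2/2}$. Now use (8).

*High frequencies.* Split the remaining frequencies smoothly into dyadic blocks $t_0N/2\le|h|\le2t_0N$, where $1/L\le t_0\lesssim t$. By conjugation, it suffices to treat $h>0$. Write each block as an integral of smooth windows of length $K=t_0L$, centered at $h_0=\tau t_0N$ with $\tau\in[1/4,4]$.

On one window, $h\phi_z(x)$ is a quadratic polynomial in $(x,h)$ plus the term $(h-h_0)Q[x-z]/(2N)$. This term can be absorbed into the weight, because $KL^2/N\lesssim1$. The quadratic polynomial has Hessian
$$X_1=\Gamma X(\tau,\alpha)\Gamma,\qquad \Gamma=\operatorname{diag}(t_0^{1/2},\dots,t_0^{1/2},t_0^{-1/2}).$$
With $D=\operatorname{diag}(L,\dots,L,K)$, the lattice in (14) is
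$$\Lambda_1=a_{L\sqrt{t_0}}\;u(X(\tau,\alpha))\,\Lambda,\qquad \Lambda=\Gamma\mathbb Z^d\times\Gamma^{-1}\mathbb Z^d.$$
Let $J$ be the integral of $\mathrm{ht}(\Lambda_1)^{1/2}$ over $(\tau,y)$. The block contributes
$$\lesssim L^{-m}\,\frac{t_0N}K\,(L^mK)^{1/2}J\asymp t\,t_0^{1/2}L^{-\kappa}J. \tag{15}$$

We apply Lemma 3 with $\ell=\max(t_0,1/t_0)^{1/2}$. By (8), we can bound $\Theta$ by counting the pairs $v=(w,l)$, $v'=(w',l')$ in $\mathbb Z^m\times\mathbb Z$ that give vectors of length at most one in $a_\ell u(X)\Lambda$.

If $t_0\le1$, these pairs satisfy
$$|w|\le1/t_0,\qquad |l|\le1,\qquad |t_0\tau Qw+l\alpha+w'|\le t_0,\qquad |\alpha\cdot w+l'|\le1.$$
There are $O(1)$ choices for each of $l,w',w,l'$, taken in that order. So $\Theta\lesssim1$, and here $\lambda=t_0L$. Thus (15) is
$$\lesssim t\,t_0^{\kappa+1/2-1/64-\sigma}L^{-\sigma}\le t\,t_0^\kappa L^{-\sigma}.$$

If $t_0\ge1$, the four upper bounds become $1$, $t_0$, $1$ and $1/t_0$. So $\Theta\lesssim t_0$, and here $\lambda=L$. Thus (15) is $\lesssim t\,t_0^{65/64}L^{-\sigma}$.

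Summing over $t_0$ and including (12) and (13), we obtain
$$\int_\Omega T_H\lesssim N^{-\sigma/3}\times\begin{cases}t^{1+\kappa},&t\le1,\\ t^{2.02},&t\ge1.\end{cases}$$
The lemma follows because $\sigma/3>2.6\,\delta$ and $t=N^\delta H/H_*$. ∎

### 4.5. Proof of Theorem 1

We first show that, uniformly in $s\in[0,1]$,
$$\#\{x\in\mathbb Z^m\cap N\Omega:\operatorname{dist}(\phi(x)-s,\mathbb Z)\le1/H_*\}\lesssim N^m/H_*. \tag{16}$$
Replacing $F$ by $F-s/N$ and $A$ by $2A$, we may take $s=0$. The indicator of the condition is at most a constant times
$$\sum_{j\in\mathbb Z}\omega\big(H_*(\phi(x)-j)\big)=\frac1{H_*}\sum_h\widehat\omega(h/H_*)\,e(h\phi(x)).$$
Multiply by $\vartheta_L(x-z)$, sum over $x$, and integrate over $z\in N\Omega$. The term $h=0$ gives $O(N^m/H_*)$, and Lemma 4 bounds the rest. This proves (16).

Next let $\psi(s)=s-\lfloor s\rfloor-\frac12$, and let $\chi$ be smooth and supported in the interior of $\Omega$. We claim that
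$$\Big|\sum_x\chi(x/N)\,\psi(\phi(x))\Big|\lesssim N^m/H_*. \tag{17}$$
Convolving $\psi$ with $H_*\omega(H_*\,\cdot)$ changes its value at $s$ by
$$O\big(H_*^{-1}+(1+H_*\operatorname{dist}(s,\mathbb Z))^{-2}\big).$$
By (16), the total cost is $O(N^m/H_*)$. The convolution equals $-\sum_{h\ne0}\widehat\omega(h/H_*)e(hs)/(2\pi ih)$. Split this series smoothly into dyadic ranges $|h|\asymp H$. In each range insert $\int\vartheta_L(x-z)\,dz=1$, with the corresponding $L$. That range contributes $O(N^mH^{-1}\int_\Omega T_H)$. Summing with Lemma 4 proves (17).

Finally take $N=R$ and $b\in[0,1)^d$; nothing above requires $N$ to be an integer. Use a smooth partition of unity near $\mathcal B$, translated together with the body by $b/N$. Pieces supported in the interior contribute an error $O(1)$, by Poisson summation.

On the support of any other piece $\chi_1$, after permuting and reflecting coordinates, the body is the region below a graph $F$. By compactness, $F\in\mathcal F(k,A)$ with $A$ independent of $N$ and $b$. Euler summation along each vertical line gives
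$$\sum_{j\le\phi(x)}\chi_1\Big(\frac xN,\frac jN\Big)=N\int_{-\infty}^{F(x/N)}\chi_1\Big(\frac xN,s\Big)ds-\chi_1\Big(\frac xN,F\Big(\frac xN\Big)\Big)\psi(\phi(x))+O(1/N).$$
Sum over the $O(N^m)$ relevant $x$. The first term gives the weighted volume up to $O(1)$, again by Poisson summation. The second gives $O(N^m/H_*)=O(N^{d-2-\delta})$, by (17).

The last term needs one more integration by parts. It equals
$$N^{-1}\,\partial_d\chi_1\big(x/N,F(x/N)\big)\,\psi_2(\phi(x))+O(N^{-2}),$$
where $\psi_2$ is the periodic primitive of $\psi$ with mean zero. Comparing Fourier coefficients gives $\psi_2(s)=-\int_0^1\psi(s')\psi(s-s')\,ds'$. Applying (17) to $F-s'/N$ therefore bounds the total of these terms by $O(N^{m-1}/H_*+N^{m-2})=O(N^{d-3})$. ∎

### 4.6. Rates of estimation

Lemma 4 is local, so it also shows that the grid detects the region between two nearby boundaries.

**Theorem 2.** *Under the assumptions of Section 3, for every $G\in\mathcal F_0$,*
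$$\mathcal E(G)\lesssim\mathcal E_n(G)+N^{-(2+\delta)(1+\nu)}.$$

*Proof.* Put $g=G-F$, and let $r=2^ir_*\le1$ with $i\ge0$. Cut $\Omega$ into equal cubes of side $\asymp r^{1/3}$, so small that on each of them $g$ is within $r/10$ of a quadratic polynomial.

Suppose that a cube meets $\{|g|\ge r\}$. By equivalence of norms on quadratic polynomials, it contains a ball of radius $2cr^{1/3}$ on which $g>r/2$ throughout or $g<-r/2$ throughout. Let $Z^\pm$ be the set of centers of the balls of radius $cr^{1/3}$ in $(0,1)^m$ on which $\pm g>r/2$. Then
$$|\{|g|\ge r\}|\lesssim|Z^+|+|Z^-|.$$

Let $\mu(s)=(1-s^2)\omega(Bs)$, with $B$ so large that $\int\mu>0$. Then $\mu\le C\,\mathbb I_{(-1,1)}$, and $\widehat\mu$ is smooth with compact support. Take $H=16/(Nr)$ and $L=cr^{1/3}N$. For $y\in Z^+$, Poisson summation in $j$ gives
$$\sum_{x,j}\vartheta_L(x-Ny)\,\mu\big(H(j-\phi(x))-6\big)\ge Nr\big(c'-C\,T_H(y)\big).$$
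Every positive term comes from a grid point of $S_F\triangle S_G$ whose vertical distance from the graph of $F$ lies in $(r/4,r/2)$. Let $n_r$ be the number of such points. Integrate over $Z^+$, treat $Z^-$ in the same way, and apply Lemma 4:
$$r\,|\{|g|\ge r\}|\lesssim\frac{n_r}n+rN^{-\delta/2}(r_*/r)^{1+\nu_0}.$$
Multiply by $r^\nu$ and sum over the $O(\log N)$ values of $r$. Different values of $r$ count different points, so $\sum_rr^\nu n_r/n\lesssim\mathcal E_n(G)$ by (1). Since $\nu\le\nu_0$ and $\mathcal E(G)\asymp\int|g|^{1+\nu}$, the theorem follows. ∎

**Theorem 3.** *Let $d\ge7$ and $0\le\nu\le\min(1,(d-6)/2)$. Uniformly over the model of Section 3, the estimator (2) satisfies*
$$\mathbb E\,\mathcal E(\widehat F)\lesssim n^{-(1+\nu)(2+1/(1000k))/d}.$$

*Proof.* Put $\varepsilon=r_*^{1+\nu}$. By (16), only $O(nr_*)$ grid points lie within vertical distance $r_*$ of the true boundary. Together with (1), this has two consequences. Some $G_0\in\mathcal N$ has $\mathcal E_n(G_0)\lesssim\varepsilon$. Also, for every $G$, the set $S_F\triangle S_G$ contains $O(nr_*^{-\nu}(\varepsilon+\mathcal E_n(G)))$ grid points.

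Our parameters satisfy $(2+\delta)\big(1+2\nu+\frac m{k+d}\big)\le d$. Indeed, the left side is below $6$ for $d=7$, below $8$ for $d=8$, and always below $9$. Hence $(1+\log|\mathcal N|)/n\lesssim r_*^{1+2\nu}$.

The difference $\widehat{\mathcal R}_n(G)-\widehat{\mathcal R}_n(F)$ has mean $\mathcal E_n(G)$, and it involves only the observations in $S_F\triangle S_G$. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-s}$ its deviation from the mean is
$$\lesssim\sqrt{(\varepsilon+\mathcal E_n(G))\,\varepsilon\,(1+s)}$$
for all $G\in\mathcal N$. Comparing $\widehat F$ with $G_0$ on this event gives $\mathcal E_n(\widehat F)\lesssim\varepsilon(1+s)$. Integrate in $s$ and apply Theorem 2. ∎

## 5. EXAMPLES AND LOWER BOUNDS

The following examples show that the contact condition cannot be dropped, and that the gain must decay like $1/k$.

**Theorem 4.** *Let $d\ge7$.*

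*(a) For even $p\ge4$, the curved body $\mathcal B=\{|x|^2+x_1^p\le1\}$ has contact order between $p$ and $2p$. It satisfies $D_{\mathcal B}(R)\gtrsim R^{d-2-2/(p-1)}$ along a sequence $R\to\infty$.*

*(b) Every curved body of infinite contact order has an invertible linear image whose remainder is not $O(R^{d-2-\varepsilon})$ for any $\varepsilon>0$.*

*(c) In the model of Section 3 with $A$ sufficiently large, every set estimator has worst-case expected excess risk $\gtrsim n^{-(1+\nu)(2+2(d+1)/k)/d}$. If (F2) is dropped, the lower bound becomes $n^{-2(1+\nu)/d}$.*

*Proof.* (a) The body is not an ellipsoid, so Theorem 1 bounds its contact order by $2p$. The unit sphere has contact of order $p$ along $x_1=0$.

Let $\rho=cN^{-2/(p-1)}$. There are $\gtrsim\rho N^d$ integer points with $N\le|x|\le2N$ and $|x_1|\le\rho N$. They lie on $O(N^2)$ spheres about the origin. One of these spheres, of radius $R$, carries $\gtrsim\rho N^{d-2}$ of them.

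These points belong to $(1+C\rho^p)R\mathcal B$ and not to $(1-C\rho^p)R\mathcal B$. The volumes of the two bodies differ by $O(N^d\rho^p)=O(c^{p-1}\rho N^{d-2})$. For small $c$, one of the two remainders is therefore $\gtrsim\rho N^{d-2}$.

(b) Let $P$ vanish to infinite order at a boundary point. Choose affine coordinates in which this point is the origin and the boundary is $x_d=|x'|^2+O(|x'|^3)$. Comparing terms through degree four shows that $\partial_dP(0)\ne0$, and that $P$ is a multiple of $|x'|^2+x_d\,b\cdot x'+ax_d^2-x_d$. A shear and a scaling reduce it to
$$P=|x'|^2+ax_d^2-x_d,\qquad a\in\{0,1,-1\}.$$

Let $N$ be an integer, and put $\rho=N^{-\varepsilon'}$ with $\varepsilon'>0$ small. There are $\gtrsim(\rho N)^m$ integer points with $|x'|\le\rho N$ within distance one of the sheet of $N\{P=0\}$ through the origin. On them, $|x'|^2+ax_d^2-Nx_d$ takes $O(N)$ integer values. So one value is taken $\gtrsim\rho^mN^{d-2}$ times.

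The corresponding level surface is a bounded translate of $R\{P=0\}$, with $R=N+O(1)$. By infinite contact, these points lie within $O(N^{-10})$ of the boundary of the same translate of $R\mathcal B$. Dilating slightly about an interior point, as in (a), gives a remainder $\gtrsim N^{d-2-m\varepsilon'}$. Since $\varepsilon'$ is arbitrary, (b) follows.

(c) Let $F_0(y)=\frac12+(|y|^2+ay_1^k)/(8m)$, with $a>0$ so small that the Hessian is positive definite on $[-1,2]^m$. To check (F2), write $P=P_2(y)+x_dP_1(y)+P_0x_d^2$ with $\deg P_i\le i$. Suppose that $P(y,F_0(y))$ vanishes to order greater than $k$ at some point. The derivative $\partial_2^4$ gives $P_0=0$. The derivatives $\partial_i\partial_2^2$ then show that $P_1$ is constant, and $\partial_1^k$ gives $P_1=0$. Hence $P=0$. By compactness, $F_0\in\mathcal F(k,A)$ for large $A$.

Define $\rho$ by $\rho^k=1/(64mN^2)$. For a nonzero smooth bump $0\le\chi\le1$ supported in $(0,1)$, put
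$$F_1=F_0+\frac1{16mN^2},\qquad F_2=F_1+\rho^{k+d}\chi(y_1/\rho).$$
These perturbations are bounded in $C^{k+d}$ and tend to zero in $C^k$. So both functions lie in $\mathcal F_0$ when $A$ and $N$ are large.

At grid points, $\frac12+|x'|^2/(8m)-x_d$ is a multiple of $1/(8mN^2)$. Over $0\le y_1\le\rho$, every grid point is therefore at vertical distance more than $1/(32mN^2)$ from the graph of $F_1$. Choose $c\in(c_1,c_2)$ and set
$$f_j(x)=\gamma+c\,\operatorname{sgn}(F_j(x')-x_d)\,|F_j(x')-x_d|^\nu,$$
with $\operatorname{sgn}0=1$. Then redefine $f_2$ to equal $f_1$ wherever $|x_d-F_1(x')|>1/(32mN^2)$. Since $F_2-F_1=o(N^{-2})$, condition (1) still holds.

The two fields agree on the grid, so even noiseless observations cannot distinguish them. For any set, the sum of its two excess risks is
$$\gtrsim\int(F_2-F_1)^{1+\nu}\gtrsim\rho^{(k+d+1)(1+\nu)}.$$
This gives the first bound. Without (F2), use the same argument with $a=0$ and $F_2=F_1+c'N^{-2}$ for a small $c'>0$. ∎

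## 6. CONCLUSIONS AND FUTURE WORK

For curved convex bodies in dimension $d\ge7$, Theorems 1 and 4 give a characterization: all invertible linear images of a body have a power saving over $R^{d-2}$ exactly when its contact order is finite. Among bodies of contact order at most $k$, the worst saving has order $1/k$ as $k\to\infty$, with absolute constants. For curved graphs in the model of Section 3, the same contact condition takes level set estimation on a grid past the boundary accuracy $n^{-2/d}$.

The constant $1/1000$ has not been optimized, and we do not determine the exact exponent for a given $k$. The proof needs $\kappa>0$, so it says nothing about $d\le6$, which includes planar and volumetric images. The estimator (2) searches a large net, and it remains open whether a fast tree-based method like that of [1] can attain the rate of Theorem 3.
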